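# The Exponent for Learning k-variable Pattern Languages Is Θ(k) under Exponential Hardness Assumptions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we determine, up to a constant factor and under exponential hardness assumptions, the degree of the polynomial needed to learn $k$-variable pattern languages. A pattern such as $p=x_10x_21x_1$ generates a language $L(p)$ when its variables are replaced by constant strings. For instance, $x_1=11$ and $x_2=00$ give $11000111$.

Kearns and Pitt [9] showed that for each constant $k$ these languages are learnable in polynomial time, provided that the strings substituted for different variables are independent. Their hypothesis is a disjunction of patterns with at most $k$ variables. Their time bound has degree of order $2^k$ in the pattern length $n$ and the substitution length $s$, and they ask how much it can be improved. Given independence, one might even hope for a degree that does not grow with $k$.

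Say that a learner has *exponent* $c$ if producing a hypothesis and evaluating it both take time $(ns)^c$, up to a polynomial in the other parameters. We prove the following.

1. **Product distributions, any hypotheses** (Theorem 5). Assume that some planted constraint satisfaction problem takes exponential time to detect at every constant density. Then every learner in the Kearns–Pitt model has exponent $\Omega(k)$, even over a binary alphabet.
2. **Arbitrary distributions, any hypotheses** (Theorem 6). Here the same bound follows from the nonuniform Exponential Time Hypothesis (ETH). Ordinary ETH implies that the membership problem for $k$-variable binary patterns needs degree $\Omega(k)$.
3. **Training time alone** (Theorem 7). Under randomized ETH, a learner for product distributions that outputs disjunctions of $k$-variable patterns needs degree $\Omega(k)$ even if evaluation is free. In this result the alphabet size and the inverse error count toward the degree.
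4. **A matching algorithm** (Theorem 10). Unconditionally, exponent $12k+O(1)$ is achievable with the hypothesis class of Kearns and Pitt. The algorithm does not need independence.

We now compare these results with earlier work. Angluin [2] proved that membership for general patterns is NP-complete. Schapire [14] showed that general patterns are not learnable under arbitrary distributions, by any efficiently evaluable hypotheses, unless NP has polynomial-size circuits. Theorem 6 uses his method of turning a learner into a circuit [14, 15].

Stephan, Yoshinaka and Zeugmann [16] proved W[1]-hardness results for consistent learning, and Fernau, Schmid and Villanger [6] did so for membership. The usual reduction, given for example by Bulteau et al. [4], selects an entry from a list by placing a free variable on each side of it. We use this device too. That reduction spends a variable on every edge of a clique, so under ETH it gives degree $\Omega(\sqrt k)$. Replacing the clique by a sparse graph and applying Marx's theorem [12] still loses a factor of $\log k$. These reductions also make the substitutions strongly dependent. We know of no earlier lower bound on the exponent under product distributions.

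Our construction has two steps. First, edge coloring and the Chinese remainder theorem pack all the consistency checks of a sparse constraint system into $O(k)$ linear congruences in $O(k)$ unknowns. A pattern can test these congruences in unary, and no logarithmic factor is lost. Second, the unknowns are drawn independently and hidden in random lists. A positive example then reveals little more than a planted constraint instance. The remaining information can be guessed in time $2^{\beta\nu}$, where $\nu$ is the size of the instance and $\beta$ is as small as we like.

The algorithm faces a different obstacle. Guessing the substitutions behind one example already costs $(ns)^{\Theta(k)}$, so we want to build each candidate pattern from a bounded number of examples. We show that two examples suffice, whatever the value of $k$.

## 2 Definitions and Notation

We use the model of [9]. The class $P_k$ consists of the strings over $\Sigma\cup\{x_1,\dots,x_k\}$. Empty substitutions are allowed. The target $p$ has length at most $n$.

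A distribution on $k$-tuples of strings of length at most $s$ induces a distribution $D^+$ on positive examples. We call $D^+$ a *product distribution* if the $k$ strings are independent. The distribution $D^-$ is an arbitrary distribution on strings of length at most $ns$ outside $L(p)$. A learner is given $n,s,\epsilon,\delta$ and access to both distributions. With probability at least $1-\delta$, it must output a hypothesis with error at most $\epsilon$ on each.

**Definition 1.** *A learner for $P_k$ has* exponent $c$ *if its running time, and the time a fixed deterministic procedure takes to evaluate its hypothesis on a string of length at most $ns$, are at most $(ns)^c\,\mathrm{poly}(1/\epsilon,1/\delta,|\Sigma|)$. The polynomial may depend on $k$.*

We clock learners and evaluators so that they obey their bounds on all inputs. Throughout, $k$ is fixed. Multiplicative constants may depend on $k$, but the constants hidden in exponents do not. A bound $c=\Omega(k)$ means that $c\ge\alpha k$ for some fixed $\alpha>0$ and every sufficiently large $k$.

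Call a CNF formula *sparse* if each clause has between one and three literals and each variable occurs at most three times. **ETH** states that for some $\gamma>0$, satisfiability of sparse formulas with $\nu$ variables cannot be decided in time $O(2^{\gamma\nu})$. This is equivalent to the usual formulation by the sparsification lemma [8]. *Randomized ETH* and *nonuniform ETH* say the same of randomized algorithms and of circuit families.

Our average-case assumption concerns the planted model of Feldman, Perkins and Vempala [5]. Fix a distribution $\pi$ on $\{0,1\}^d$ and a positive integer $\Delta$. An instance has $\nu$ Boolean variables and $\Delta\nu$ constraints. The *scope* of each constraint is an independent uniform $d$-tuple of distinct variables. Each position $e$ in a scope, called a *slot*, has a variable $v(e)$ and a *sign* $b_e\in\{0,1\}$. The *view* of a constraint under an assignment $\xi$ is the tuple of bits $\xi_{v(e)}\oplus b_e$ over its slots.

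In a *random* instance the signs are uniform. In a *planted* instance we draw a uniform $\xi$, draw independent views from $\pi$, and set the signs so that $\xi$ has these views.

**Planted Hypothesis.** *There is a distribution $\pi$ with rational probabilities, other than the uniform distribution, with the following property. For every $\Delta$ there is a $\gamma>0$ such that no randomized algorithm running in time $O(2^{\gamma\nu})$ distinguishes planted from random instances with advantage $1/2$ for all large $\nu$.*

One hard $\pi$ is enough. A standard candidate is noisy parity on three bits, for which this is an exponential-time form of Alekhnovich's assumption [1]. Lower bounds for statistical algorithms [5] and for sum-of-squares refutations [10] give supporting evidence. The hypothesis is not known to follow from ETH.

## 3 The Hard Pattern

**Definition 2.** *A* sum system *of width $t$, degree $m$ and base $B$ is a bipartite multigraph with left nodes $1,\dots,t$, right nodes $1',\dots,t'$ and maximum degree at most $m$. Each node $u$ carries a nonempty set $R_u$ of maps from its incident edges to $\{0,\dots,B-1\}$.*

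A *labeling* of a set of edges is a map from that set to $\{0,\dots,2B-1\}$. Choosing $X_u\in R_u$ at every node gives a labeling of all the edges,

$$y(e)=X_i(e)+X_{j'}(e)\qquad\text{for each edge $e$ joining $i$ and $j'$}.$$

We call such a labeling a *sum*. For any labeling $y$, write $y_i$ for its restriction to the edges at $i$. We regard $t$ and $B$ as fixed and $m$ as large.

**Lemma 1.** *From the graph one can compute in polynomial time an integer $Q=\Theta((2B)^m)$, coefficients $A_{ij}\in\{1,\dots,Q\}$, and for each node $u$ an injective code $Z\mapsto\langle Z\rangle\in\{0,\dots,Q-1\}$ on labelings of the edges at $u$, such that $(X_u)$ has sum $y$ if and only if*

$$\langle X_i\rangle+\sum_{j=1}^t A_{ij}\langle X_{j'}\rangle\equiv\langle y_i\rangle\pmod Q\qquad(1\le i\le t).\tag{1}$$

*For given $t,m,B$, the pair $(Q,A)$ takes at most $(m+1)^{t!}$ values.*

**Proof:** By König's theorem, the edges can be properly colored with $m$ colors in polynomial time. Extend each color class to a perfect matching, regarded as a permutation $\sigma$ of $\{1,\dots,t\}$. Call $\sigma$ the *type* of the color and of its edges. If there are $m_\sigma$ colors of type $\sigma$, number them from $0$ to $m_\sigma-1$. Let $\rho(e)$ be the number given to the color of $e$.

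Assign a different prime to each of the $t!$ permutations. Let $Q_\sigma$ be the least power of the prime for $\sigma$ that is at least $(2B)^{m_\sigma}$, and put $Q=\prod_\sigma Q_\sigma$. Then $Q/(2B)^m$ lies between $1$ and the product of the primes.

For a labeling $Z$ of the edges at $u$, define

$$Z^\sigma=\sum_{e\text{ at }u\text{ of type }\sigma}Z(e)(2B)^{\rho(e)}<Q_\sigma .$$

By the Chinese remainder theorem, choose $\langle Z\rangle\equiv Z^\sigma\pmod{Q_\sigma}$ for every $\sigma$. This code is injective. Likewise choose $A_{ij}$ congruent modulo $Q_\sigma$ to $1$ if $\sigma(i)=j$, and to $0$ otherwise.

Modulo $Q_\sigma$, the $i$th congruence in (1) reads

$$X_i^\sigma+X_{\sigma(i)'}^\sigma\equiv y_i^\sigma .$$

The nodes $i$ and $\sigma(i)'$ have exactly the same edges of type $\sigma$. The addition has no carries in base $2B$, and both sides are less than $Q_\sigma$. So the congruence holds exactly when the required equation holds on each of these edges. Ranging over $i$ and $\sigma$ covers every edge.

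Finally, $Q$ and $A$ depend only on the numbers $m_\sigma$. □

We now define a pattern $p$ over $\{0,1\}$ with $7t$ variables. It consists of $3t$ blocks, with consecutive blocks separated by $11$. Each node $u$ has a *list block*

$$x_u^-\;10\,x_u\,1\;x_u^+,$$

and each left node $i$ has an *equation block*

$$0\;x_i\;x_{1'}^{A_{i1}}\cdots x_{t'}^{A_{it}}\;z_i^{Q}.$$

Here $x_u^-,x_u,x_u^+,z_i$ are variables, and numerical exponents denote repetition.

A *presentation* of a labeling $y$ is a binary string with corresponding blocks, again separated by $11$. Its list block for $u$ is

$$0\,1\,0^{a_1+1}\,1\,0^{a_2+1}\,1\cdots1\,0^{a_M+1}\,1\,0,$$

where $1\le M\le2Q^2$ and each *entry* $a_h$ is the code of a member of $R_u$. Its equation block for $i$ is

$$0^{\,1+\langle y_i\rangle+Q\zeta_i},\qquad 0\le\zeta_i<Q^2 .$$

The *full presentation* lists every member of each $R_u$ once and has $\zeta_i=tQ$.

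For this construction we always take $n=Q^2$ and $s=Q^4$. For large $m$, the pattern has length at most $n$ and every presentation has length at most $s$.

**Lemma 2.** *If some presentation of $y$ belongs to $L(p)$, then $y$ is a sum. If $y$ is a sum, then its full presentation belongs to $L(p)$.*

**Proof:** Every block of a presentation begins and ends with $0$ and avoids $11$. A presentation therefore has exactly $3t-1$ occurrences of $11$, and any match with $p$ must match block to block.

Every $x_u$ and $z_i$ occurs in an equation block, so each receives a string of zeros. The list block then forces the length of $x_u$ to be an entry $\langle X_u\rangle$ with $X_u\in R_u$. Comparing the lengths of the equation blocks gives (1).

Conversely, suppose $(X_u)$ has sum $y$. The left side of (1) is nonnegative and less than $Q+tQ^2$. It therefore equals

$$\langle y_i\rangle+Q\kappa_i\quad\text{for an integer }0\le\kappa_i\le tQ.\tag{2}$$

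Put $x_u=0^{\langle X_u\rangle}$ and $z_i=0^{tQ-\kappa_i}$, and let $x_u^-$ and $x_u^+$ take the rest of each list block. □

## 4 Real Examples and Simulated Examples

Give each node a distribution $\mu_u$ with support $R_u$. A *random sum* is the sum of independent choices $X_u\sim\mu_u$. A *random entry* for $u$ is the code of a fresh sample from $\mu_u$. Let all $I_u,J_u,\zeta_i$ be independent and uniform in $\{0,\dots,Q^2-1\}$.

Define $D^+$ by these substitutions:

- $x_u=0^{\langle X_u\rangle}$ with $X_u\sim\mu_u$, and $z_i=0^{\zeta_i}$.
- $x_u^-$ is $0$ followed by $I_u$ strings $10^{a+1}$, each with a random entry $a$.
- $x_u^+$ is $J_u$ strings $0^{a+1}1$, each with a random entry $a$, followed by $0$.

The $7t$ strings are independent and have length at most $s$. Thus $D^+$ is a product distribution.

A *random presentation* of $y$ has $I_u+J_u+1$ random entries in list $u$ and uses the random numbers $\zeta_i$. It can be generated without knowing whether $y$ is a sum.

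**Lemma 3.** *A random presentation of a random sum is within statistical distance $2t/\sqrt Q+t^2/Q$ of $D^+$.*

**Proof:** We compare the two experiments jointly with $(X_u)$. Fix $u$. In the simulated experiment the list is independent of $X_u$. In the real experiment $\langle X_u\rangle$ is placed at position $I_u+1$.

The length $M$ of the list has the same law in both. Given $M$, the position $I_u+1$ is uniform on a set $\Pi_M$, and $\Pr[M]=|\Pi_M|/Q^4$. For the pair consisting of $X_u$ and the list, the likelihood ratio of real to simulated is

$$\Lambda=\frac1{|\Pi_M|}\sum_{h\in\Pi_M}\frac{\mathbf 1[a_h=\langle X_u\rangle]}{\mu_u(X_u)} .$$

In the simulated experiment, given $M$ and $X_u$, this has mean $1$ and variance at most $1/(|\Pi_M|\,\mu_u(X_u))$. Since $M$ takes fewer than $2Q^2$ values, $\mathbf E[1/|\Pi_M|]\le2/Q^2$. Also $\mathbf E[1/\mu_u(X_u)]=|R_u|\le Q$. Hence $\mathbf E[(\Lambda-1)^2]\le2/Q$, and the distance $\frac12\mathbf E|\Lambda-1|$ is at most $1/\sqrt Q$.

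These pairs are independent for different nodes, so together they contribute at most $2t/\sqrt Q$. Now fix all the pairs. By (2), the real equation block uses $\zeta_i+\kappa_i$ where the simulated one uses $\zeta_i$. This adds distance at most $\kappa_i/Q^2\le t/Q$ for each $i$. □

We will also need to make a learner reject every string in a large set. This is possible because the negative distribution is arbitrary.

**Lemma 4.** *Let $W$ be a set of fewer than $2^\tau$ negative examples, and let $D^+$ be a distribution that the learner handles. At most $\tau$ runs with $\epsilon=\delta=1/(20\tau)$ produce, with probability at least $19/20$, a conjunction of hypotheses that rejects all of $W$ and accepts at least $19/20$ of $D^+$.*

**Proof:** In each run, let $D^-$ be uniform on the members of $W$ accepted by all earlier hypotheses. Stop when there are none. With probability at least $19/20$, every run succeeds. Each run then removes at least half of the remaining strings and rejects at most $1/(20\tau)$ of $D^+$. □

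## 5 Putting the Lower Bounds Together

**Theorem 5.** *Under the Planted Hypothesis, every learner for $P_k$ over $\{0,1\}$ under product distributions has exponent $\Omega(k)$, whatever its hypothesis class.*

**Proof:** Let $P=\{r:\pi(r)>2^{-d}\}$, and fix a rational $\theta$ with $|P|/2^d<\theta<\pi(P)$. Call an instance *good* if some assignment has at least a fraction $\theta$ of its views in $P$. By Hoeffding's inequality and a union bound over assignments, we can fix $\Delta$ so that, for any scopes, uniform signs give a good instance with probability at most $2^{-\nu}$.

Take $\gamma\le1/2$ from the hypothesis, and let $E=d\Delta\nu$ be the number of slots. Put $t=\lfloor k/7\rfloor$. Let $G\ge2$ be an integer, chosen below independently of $k$. From a learner with exponent $c$ we build a distinguisher.

*The sum system.* With probability $1-o(1)$, no Boolean variable occupies more than $E/t$ slots. Fix such scopes. Divide the variables into $t$ groups by placing each in the group that currently has the fewest slots. Divide the constraints evenly into $t$ groups. These groups are the left and right nodes, and each slot is an edge. Take $m=\lceil2E/t\rceil$ and $B=2G$.

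At a left node, $\mu_i$ labels slot $e$ by $\xi_{v(e)}$, where $\xi$ is a uniform assignment to the group. At a right node, $\mu_{j'}$ labels $e$ by $r_e+2g_e$. Here the $g_e$ are independent and uniform in $\{0,\dots,G-1\}$. The bits $r_e$ form independent views from $\pi$, conditioned on at least a fraction $\theta$ of the group's views lying in $P$. This condition holds with probability $1-o(1)$.

The system, its pattern $p$ and its distribution $D^+$ depend only on the scopes. If a sum is congruent modulo $2$ to a sign vector $b$, then $b$ is good.

*From signs to strings.* Given $b$, form a random set of strings $W(b)$ as follows. Draw independent uniform $f_e\in\{0,\dots,G-1\}$. If more than $2E/G$ of them are zero, let $W(b)$ be empty. Otherwise include one random presentation of each labeling

$$y(e)=b_e+2h_e,\qquad 0\le h_e\le G,\quad h_e\equiv f_e\pmod G .$$

There is a choice of $h_e$ only when $f_e=0$, so $|W(b)|\le2^{2E/G}$.

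**Claim 1.** *If $b$ is not good, every member of $W(b)$ is a negative example.* None of these labelings is a sum, so Lemma 2 applies.

**Claim 2.** *For planted $b$, the set $W(b)$ can be coupled with a string $w\sim D^+$ so that $w\in W(b)$ with probability $1-o(1)$.*

Let $\xi$ and $r$ be the planted assignment and views, and draw independent uniform $g_e$. Put

$$y^*(e)=\xi_{v(e)}+r_e+2g_e=b_e+2\bigl(g_e+\xi_{v(e)}r_e\bigr).$$

The law of $y^*$ is within $o(1)$ of that of a random sum. The residues $(g_e+\xi_{v(e)}r_e)\bmod G$ are independent and uniform, and are independent of $(\xi,r)$. We may therefore use them as the $f_e$. Then $W(b)$ contains a random presentation of $y^*$ unless there are too many zeros, which has probability $o(1)$. Lemma 3 proves the claim.

*The distinguisher.* Put $\tau=\nu^2$. Let $S=Q^{6c}\,\mathrm{poly}(\nu)$ bound the learner's running time, output length and evaluation time for $\epsilon=\delta=1/(20\tau)$. On an instance with signs $b$:

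1. Draw $T=\nu^3S$ independent uniform sign vectors $b^1,\dots,b^T$, and form $W=\bigcup_j W(b^j)$.
2. Run the procedure of Lemma 4 on $W$ and $D^+$, obtaining a conjunction $H$.
3. Form $W(b)$, and answer "planted" if $H$ accepts one of its members.

The distributions $\mu_u$ can be tabulated and sampled, with negligible error, in time $Q^{O(1)}$. The total time is thus at most $(QS\,2^{2E/G})^{C}\,\mathrm{poly}(\nu)$ for an absolute constant $C\ge1$. Its binary logarithm is at most

$$2Cd\Delta\left(\frac{(6c+1)\log_2(4G)}{t}+\frac1G\right)\nu+O(\log\nu).$$

Fix $G\ge6Cd\Delta/\gamma$, and suppose that

$$6c+1\le\frac{\gamma t}{6Cd\Delta\log_2(4G)}.\tag{3}$$

Then the time is $O(2^{\gamma\nu})$. In particular, $T=O(2^{\nu/2})$ and $|W|<2^\tau$ for large $\nu$.

With probability $1-o(1)$, none of the $b^j$ is good. By Claim 1 and Lemma 4, with probability at least $19/20-o(1)$ the conjunction $H$ rejects all of $W$ and accepts at least $19/20$ of $D^+$. Given the scopes, $H$ is independent of $W(b)$. Claim 2 now shows that a planted instance is accepted with probability at least $9/10-o(1)$.

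For random instances we use Occam's Razor [3]. Call a conjunction *loose* if, for uniform $b$, it accepts a member of $W(b)$ with probability greater than $1/10$. A fixed loose conjunction rejects all of $W$ with probability at most $(9/10)^T$. There are only $2^{O(\nu^2S)}$ possible conjunctions, so with probability $1-o(1)$ no loose one does. A random instance is therefore accepted with probability at most $1/20+1/10+o(1)$.

The advantage is at least $3/4-o(1)$, contrary to the hypothesis. Hence (3) is false, and $c=\Omega(k)$. □

When the positive distribution is unrestricted, a worst-case assumption suffices.

**Theorem 6.** *Let $\Sigma=\{0,1\}$.*

*(a) Under ETH, deciding $w\in L(p)$ for $p\in P_k$ in time $O((|p|+|w|)^c)$ requires $c=\Omega(k)$.*

*(b) Under nonuniform ETH, every learner for $P_k$ under arbitrary distributions has exponent $\Omega(k)$, whatever its hypothesis class.*

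**Proof:** Let $t=\lfloor k/7\rfloor$. Given a sparse formula with $\nu$ variables, divide its variables evenly among $t$ left nodes and its clauses evenly among $t$ right nodes. Each occurrence of a literal is an edge. Take $B=2$ and $m=9\lceil\nu/t\rceil$, so that $Q=\Theta(2^{18\nu/t})$.

Let $R_i$ consist of the vectors of literal values arising from assignments to group $i$. Let $R_{j'}$ consist of the $0/1$ labelings having a zero in every clause of group $j$. The all-ones labeling is a sum exactly when the formula is satisfiable. By Lemma 2, this holds exactly when its full presentation $w$ belongs to $L(p)$.

Both $p$ and $w$ are computable in time $Q^{O(1)}$. An algorithm as in (a) thus decides satisfiability in time $2^{O((c+1)\nu/t)}$, which proves (a).

For (b), fix $\nu$. By Lemma 1, only $\mathrm{poly}(\nu)$ patterns arise. For each such $p$, consider the strings $w$ arising from formulas with that pattern. For large $\nu$ there are fewer than $2^{\nu^2}$ of them.

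Apply Lemma 4 with $W$ the negative strings among these, and with $D^+$ uniform on the positive strings not yet accepted. It shows that some conjunction of at most $\nu^2$ hypotheses rejects $W$ and accepts at least half of those positive strings. Repeating gives a disjunction of at most $\nu^2$ conjunctions that is correct on every string arising with $p$.

Wire these disjunctions into a circuit that computes $p$ and $w$ and evaluates the appropriate one. The circuit decides satisfiability and has size $Q^{O(c+1)}\,\mathrm{poly}(\nu)$. Again $c=\Omega(k)$. □

Theorems 5 and 6(b) count the time needed to use a hypothesis. For the hypothesis class of [9], finding one is already hard. The next reduction is in the spirit of Haussler's reduction from set cover to finding short conjunctions [7].

**Theorem 7.** *Suppose a learner for $P_k$ under product distributions takes $\Sigma$ as input, outputs a disjunction of patterns in $P_k$, and runs in time $O((ns|\Sigma|/\epsilon)^c)$ when $\delta=1/4$. Under randomized ETH, $c=\Omega(k)$. This holds even for targets with no repeated variable.*

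**Proof:** Pătraşcu and Williams [13] map a CNF formula with $\nu$ variables and $\ell$ clauses to a graph with $O(j2^{\nu/j}+\ell)$ vertices, in time polynomial in that size. The graph has a dominating set of size $j$ exactly when the formula is satisfiable. It therefore suffices to find dominating sets of size $k-1$ in $M$-vertex graphs in randomized time $M^{3c+O(1)}$.

Treat the vertices $v_1,\dots,v_M$ as letters, and let $F=\lceil\log_2^2M\rceil$. A positive example is

$$w=f_0\,v_1\,f_1\,v_2\cdots v_M\,f_M .$$

Each filler $f_i$ has length $F$. Every filler position has two letters of its own and independently takes one of them uniformly. Thus all letters of $w$ are distinct. A negative example is obtained from a random $w$ by choosing a uniform vertex and deleting its closed neighborhood.

Suppose $v_{i_1},\dots,v_{i_{k-1}}$ dominate the graph, with indices increasing. Then these distributions are legal for the target

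$$x_1v_{i_1}x_2\cdots v_{i_{k-1}}x_k,$$

and the positive one is a product distribution. Here $n=2k-1$, while $s$ and $|\Sigma|$ are $O(M\log^2M)$. Run the learner with $\epsilon=1/(4M)$ and suppose it succeeds. Let $V(q)$ be the set of vertex letters in an output pattern $q$.

In any match of $q$ with $w$, each repeated variable must be erased. If $|V(q)|\ge k$, the vertex letters cut $q$ into at least $k+1$ segments. One of these contains no variable that occurs only once in $q$, so its image is a fixed string. A match then prescribes an entire filler, and $\Pr[w\in L(q)]\le2^{-F}$. There are only polynomially many output patterns. For large $M$, those with $|V(q)|\le k-1$ must therefore cover at least half of $D^+$.

Suppose none of their sets $V(q)$ dominates. For each string $w$ covered by such a $q$, some closed neighborhood misses $V(q)$. Deleting its letters from the substitution strings shows that the resulting negative example also belongs to $L(q)$. The negative error is then at least $1/(2M)>\epsilon$, a contradiction.

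Checking each $V(q)$ thus finds a dominating set of size at most $k-1$ with probability at least $3/4$, whenever one exists. □

## 6 The Algorithm PAIRS

We now show that the lower bounds have the right order. Put $N=ns$.

The subroutine PARSE takes two strings $w,w'$ of equal length and a list of at most $k$ nonempty intervals of positions. Let $u_i,u_i'$ be the contents of the $i$th interval in the two strings. PARSE builds a graph on $0,\dots,|w|$ with two kinds of edges:

- An edge from $j$ to $j+1$ labeled $a$, if both strings have the letter $a$ at position $j+1$.
- An edge from $j$ to $j+|u_i|$ labeled $x_i$, if $u_i$ occurs in $w$ and $u_i'$ occurs in $w'$ starting at position $j+1$.

It returns the label of any path from $0$ to $|w|$, if there is one. This graph is an intersection of two pattern automata in the sense of Angluin [2]. We must show that, for some pair of examples, its output generalizes.

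An *instance* of $p$ is a pattern $q\in P_k$ obtained by substituting patterns for the variables of $p$. It satisfies $L(q)\subseteq L(p)$. A *cell* is an instance $q$ together with a positive length $\ell(x)$ for each variable occurring in it. Its *rank* is the number of these variables, and its members are the strings obtained from $q$ by substitutions with these lengths. Each member $w$ determines its substitution $g_w$. Extend $\ell$ additively to words, giving constants length $1$.

The next lemma is a form of the classical defect theorem for word equations [11].

**Lemma 8.** *Let $\alpha\ne\beta$ be words over $\Sigma$ and the variables of a cell. The set of members $w$ with $g_w(\alpha)=g_w(\beta)$ is empty or is contained in a single cell of smaller rank.*

**Proof:** Use induction on $\sum_x\ell(x)$, and assume the set is nonempty. After their longest common prefix is canceled, $\alpha$ and $\beta$ begin with distinct symbols $a$ and $b$, not both constants.

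If $\ell(a)=\ell(b)$, say that $b$ is a variable. Every solution has $g_w(b)=g_w(a)$, so replacing $b$ by $a$ gives the required cell.

Otherwise say $\ell(a)<\ell(b)$, so that $b$ is a variable. In every solution $g_w(a)$ is a prefix of $g_w(b)$. Replace $b$ by $ab$ in $q,\alpha,\beta$, and reduce $\ell(b)$ by $\ell(a)$. Every solution lies in the new cell and satisfies the new equation. The two sides remain distinct, since deleting the symbol before each $b$ undoes the replacement. The rank is unchanged, and the inductive hypothesis applies. □

Put $M=8(k+1)N$ and $\eta=((N+1)M^2)^{-k}$, so that $1/\eta=O(N^{3k})$.

**Lemma 9.** *For every nonempty set $U$ of positive examples, there are $w,w'\in U$, possibly equal, and a list of intervals on which PARSE returns a pattern $q$ with*

$$L(q)\subseteq L(p)\qquad\text{and}\qquad|U\cap L(q)|\ge\eta|U|.$$

**Proof:** Choose a cell $C=(q,\ell)$ maximizing $|U\cap C|\,M^{-2\,\mathrm{rank}(C)}$. Fixing the substitution lengths and deleting erased variables covers $U$ by at most $(N+1)^k$ cells. Hence $|U\cap C|\ge\eta|U|$.

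Let $w$ be uniform in $U\cap C$. By maximality and Lemma 8,

$$\Pr[g_w(\alpha)=g_w(\beta)]\le M^{-2}\qquad\text{whenever }\alpha\ne\beta.\tag{4}$$

Let $E_\alpha$ be the event that $g_w(\alpha)$ is a prefix of $w$. Call $\alpha$ *heavy* if $\Pr[E_\alpha]\ge2/M$, and *light* otherwise.

Consider at most $M$ distinct words with the same value of $\ell$. By (4), their events have pairwise intersections of probability at most $M^{-2}$. Bonferroni's inequality bounds the sum of their probabilities by $1+\binom M2M^{-2}<3/2$. Since $M$ heavy words would have sum at least $2$, fewer than $M$ heavy words share any value of $\ell$. Thus, for every $j$,

$$\sum_{\beta\text{ heavy},\ \ell(\beta)=j}\Pr[E_\beta]<3/2.\tag{5}$$

Draw $w,w'$ independently from $U\cap C$. Suppose that $E_\alpha$ holds for both, for some light $\alpha$. The empty word is heavy, so the shortest light prefix of $\alpha$ has the form $\beta a$, with $\beta$ heavy and $\ell(\beta)<N$. The event $E_{\beta a}$ also holds for both strings.

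For a given string satisfying $E_\beta$, at most one constant and $k$ variables $a$ can satisfy $E_{\beta a}$. Hence $\sum_a\Pr[E_{\beta a}]\le(k+1)\Pr[E_\beta]$. By (5), the probability that some light word holds for both strings is at most

$$\sum_{\substack{\beta\text{ heavy},\ \ell(\beta)<N\\ \beta a\text{ light}}}\Pr[E_{\beta a}]^2\le\frac2M\cdot(k+1)\cdot\frac{3N}2=\frac38 .$$

Fix a pair for which this does not happen. Give PARSE the intervals occupied by the first occurrences of the variables of $q$. Up to renaming variables, its complete paths are exactly the words $\alpha$ with $g_w(\alpha)=w$ and $g_{w'}(\alpha)=w'$. One such word is $q$. Any other would have $\ell(\alpha)=\ell(q)$, and would be light by (4). So PARSE returns $q$. □

Algorithm PAIRS proceeds as follows.

1. Draw $m$ positive and $m$ negative examples, with $m$ specified below.
2. Run PARSE on every pair of positive examples of equal length, including equal pairs, with every list of at most $k$ intervals.
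3. Discard each resulting pattern that accepts one of the negative examples.
4. Repeatedly select the pattern covering the most distinct uncovered positive examples, until all are covered. Output the disjunction of the selected patterns.

Steps 3 and 4 follow the pruning and covering steps of [9].

**Theorem 10.** *For every fixed $k$, PAIRS learns $P_k$ under arbitrary distributions by disjunctions of patterns in $P_k$. It has exponent $12k+O(1)$, and the degree of its dependence on $1/\epsilon$, $1/\delta$ and $|\Sigma|$ is independent of $k$.*

**Proof:** Apply Lemma 9 to the uncovered examples. The pattern it supplies is generated in step 2 and survives step 3. So each selection covers at least a fraction $\eta$ of what remains. The output is consistent with the sample and has at most $R=1+\lceil\eta^{-1}\ln m\rceil$ patterns, each of length at most $N$.

The class $\mathcal H$ of such disjunctions has $\ln|\mathcal H|=O(RN\ln(k+|\Sigma|))$. A fixed hypothesis with error greater than $\epsilon$ on either distribution is consistent with probability at most $e^{-\epsilon m}$. It therefore suffices that $\epsilon m\ge\ln(|\mathcal H|/\delta)$. This holds for some $m=\tilde O(N^{3k+1}/\epsilon)$, where $\tilde O$ hides factors polylogarithmic in $N,|\Sigma|,1/\epsilon,1/\delta$.

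There are at most $m^2(N^2+1)^k$ candidates. Each can be tested on an example in time $\tilde O(N^{k+1})$ by trying all substitution lengths. Once the results are tabulated, step 4 is performed by maintaining a count for each candidate. The total time is

$$\tilde O(m^3N^{3k+1})=\tilde O(N^{12k+4}/\epsilon^3).$$

Evaluating the output takes time $\tilde O(RN^{k+1})$, which is smaller. □

## 7 Conclusions and Future Research

The exponent in the theorem of Kearns and Pitt can be lowered from order $2^k$ to order $k$. Under the Planted Hypothesis it cannot be lowered to $o(k)$, whatever hypotheses are used. Under that assumption, independence of the substitutions saves at most a constant factor in the exponent.

Several questions remain. We have not found the best constant, and the $12$ in Theorem 10 is unlikely to be optimal. Our lower bound for product distributions with unrestricted hypotheses uses an average-case assumption, and we do not know whether a worst-case one would suffice. Finally, all our lower bounds concern time. It would be interesting to know whether a polynomial-time learner under arbitrary distributions can use a sample whose size has degree independent of $k$.
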